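# The minimax regret of successive elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential experiments sample all remaining arms equally and never return to an arm that has been dropped. With $K$ arms and $T$ pulls, the best known worst-case regret of such policies is of order $\sqrt{KT\log K}$, while unrestricted policies attain $\sqrt{KT}$. We show that the minimax regret of elimination is of order $\sqrt{KT}(\log K)^{1/4}$ once $T\ge K(\log K)^{3/2}$. A simple policy attains this rate together with logarithmic gap-dependent regret. We also determine the minimax regret for every horizon, up to universal constants, when arms may be readmitted a given number of times and sampled at unequal rates.

## 1 Introduction

An experimenter who compares many options often proceeds by elimination. A doctor running a multi-stage trial divides patients equally among the drugs still under study and closes the arms that do badly. A firm testing versions of a website splits its traffic evenly and retires the weak ones. Such designs are easy to administer, and a discarded option need not be kept available. We ask how much they cost in worst-case regret.

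With $K$ arms and $T$ pulls, the minimax regret over all policies is of order $\sqrt{KT}$. The best guarantee known to us for an elimination policy is $O(\sqrt{KT\log K})$. Perchet and Rigollet (2013) prove this bound and point out the gap of $\sqrt{\log K}$. For optimistic policies, Audibert and Bubeck (2009) removed a similar gap by sharpening the confidence levels. One might expect the same remedy to work for elimination; cf. the discussion of Exercise 6.8 in Lattimore and Szepesvári (2020).

We close the gap and find that neither endpoint is correct. For $T\ge K(\log K)^{3/2}$, the minimax regret of elimination policies is of order
$$\sqrt{KT}\,(\log K)^{1/4}.$$
The lower bound covers every rule for deciding which arms to drop, so no choice of confidence intervals makes elimination minimax optimal. The upper bound comes from a policy that tests for a while and then discards arms by rank, even when no difference is significant. Some such step is necessary: a policy that keeps most arms when all arms are equal has worst-case regret of order at least $\sqrt{KT\log K}$.

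We then measure what is gained by relaxing the design. Suppose that each arm may be active during $m$ separate periods, and that one active arm may be sampled up to $\rho\le\log K$ times as often as another. For long horizons, the extra factor becomes
$$\left(\frac{\log K}{\rho}\right)^{2^{-(m+1)}}.$$
Each permitted readmission thus replaces the factor by its square root. Our upper and lower bounds match for all $K$, $T$, $m$ and $\rho$, with constants that depend on none of them. The results concern orders of magnitude, and we have not optimized the constants.

### 1.1 Related literature

Sequential elimination goes back at least to Paulson (1964). Even-Dar, Mannor and Mansour (2006) analysed successive elimination and introduced median elimination, both for selecting a good arm. Auer and Ortner (2010) and Perchet and Rigollet (2013) tuned elimination for cumulative regret. Our basic policy combines a threshold of the Perchet–Rigollet type with a variant of median elimination, and Lemma 5.2(iii) is the argument of Even-Dar et al. in expectation form. Karnin, Koren and Somekh (2013) used median elimination to find a reference against which other arms are dropped, as our general policy does.

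The closest lower bound is due to Garivier, Kaufmann and Lattimore (2016). With two arms, they show that sampling equally and then committing loses a factor of two in asymptotic regret, while retaining the minimax order. We show that the order itself is lost as $K$ grows. Recently, phased elimination was shown to attain the rate $d\sqrt T$ in $d$-dimensional linear bandits (*Arm Elimination is Optimal for Linear Bandits*, 2026). For $K$ unrelated arms that rate is $K\sqrt T$, so it does not decide our question.

Our exponents also resemble those found under limits on switches, batches or passes over a stream; see Cesa-Bianchi, Dekel and Shamir (2013), Perchet et al. (2016), Gao et al. (2019), Agarwal, Khanna and Patil (2022), and He, Ye and Zhang (2024). We borrow the doubly exponential time grid from this literature. Like He et al., we track expected losses between phases rather than high-probability events. Our policies, however, may change the active set after every round and store all data, so those lower bounds do not apply.

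The factor $\log K$ has a different origin. It is the cost of detecting one elevated mean among $K$ by uniform sampling (Ingster, 1997), which adaptive sampling can reduce (Haupt, Castro and Nowak, 2011). We use the second moment method from that literature, applied to stopped likelihood ratios.

Section 2 treats elimination in its usual form. Section 3 allows readmission and unequal allocation, and Section 4 concludes. The proofs are collected in Section 5.

## 2 Elimination without readmission

There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ yields i.i.d. outcomes in $[0,1]$ with mean $\mu_i$, independently across arms. Let $*$ be an arm with the largest mean and put $\Delta_i=\mu_*-\mu_i$. At time $t$ a possibly randomized policy $\pi$ pulls an arm $A_t$ and observes its outcome $Y_t$. The regret is
$$R_T(\pi)=\sum_{t=1}^T\Delta_{A_t}.$$
Suprema of expected regret are taken over all $K$-tuples of distributions on $[0,1]$. The letters $c$ and $C$ denote positive universal constants.

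A policy works in *rounds*. Before each round it uses the data so far to choose a nonempty *active set*, and it then pulls every active arm once. The horizon may cut the last round short. It is an *elimination policy* if all arms are active in the first round and each active set is contained in the previous one.

### 2.1 Examples

When their phases are carried out in round-robin order, the following are elimination policies.

1. Explore-then-commit, with a fixed or data-dependent stopping time.
2. Successive elimination, with any confidence intervals.
3. The phased policy of Auer and Ortner (2010) and the batched policy of Gao et al. (2019).
4. Median elimination or sequential halving, followed by commitment to the winner.
5. Multi-arm multi-stage trials with equal allocation among the open arms.

### 2.2 The test-then-rank policy

The following heuristic explains the exponent $1/4$. Suppose that the policy makes its final choice after about $\tau$ pulls. While most arms are active, an advantage of order $\sqrt{K\log K/\tau}$ can go unnoticed, at a cost of $\sqrt{K\tau\log K}$. The final choice may miss an advantage of order $\sqrt{K/\tau}$, at a cost of $T\sqrt{K/\tau}$. These costs balance at $\tau=T/\sqrt{\log K}$.

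To cover short horizons as well, put
$$L=\max\{1,\log K\},\qquad \theta=\min\{L^{1/4},(T/K)^{1/6}\},\qquad \tau=T/\theta^2. \tag{2.1}$$
Let $\bar Y_i(k)$ be the average of the first $k$ outcomes of arm $i$, and define
$$g(k)=4\sqrt{\frac2k\log\frac{eKT}{k}}.$$

**Test-then-rank policy:** The policy $\hat\pi$ starts with all arms active.

1. After round $k$, eliminate each active arm whose average $\bar Y_i(k)$ is more than $g(k)/2$ below the largest average of an active arm. End this step after the first round by whose end at least $\tau$ pulls have been made.
2. Let $P$ be the set of survivors, $H=\lceil\log_4|P|\rceil$ and $s=\lceil\tau/|P|\rceil$. For $\ell=0,\dots,H-1$, run $2^\ell s$ rounds and keep the $4^{H-\ell-1}$ arms with the largest averages over these rounds.
3. Pull the one remaining arm until the horizon.

### 2.3 Upper and lower bounds on regret

**Theorem 2.1.** *With $\theta$ as in (2.1) and $1/0=\infty$, the test-then-rank policy satisfies*
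$$\mathbb E[R_T(\hat\pi)]\le C\min\Big\{\theta\sqrt{KT},\ \sum_{i\ne *}\frac{\log T}{\Delta_i}\Big\}.$$

The first term improves the factor $\sqrt{\log K}$ to $(\log K)^{1/4}$. The second shows that forcing a decision early still gives logarithmic regret when the best arm is well separated. The first term cannot be improved.

**Theorem 2.2.** *With $\theta$ as in (2.1), every elimination policy $\pi$ satisfies*
$$\sup\mathbb E[R_T(\pi)]\ge c\,\theta\sqrt{KT}.$$

Thus, for all $T\ge K\ge2$, the minimax regret of elimination is of order
$$\min\big\{\sqrt{KT}(\log K)^{1/4},\ K^{1/3}T^{2/3}\big\}.$$

### 2.4 Cautious policies

Step 2 discards arms without significant evidence against them. To see why this is needed, call an elimination policy *cautious* if it has the following property: when all arms are Bernoulli$(1/2)$, at least $K/2$ arms are active at time $T$ with probability at least $1/2$.

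**Theorem 2.3.** *If $T\ge K\log K$, every cautious elimination policy satisfies*
$$\sup\mathbb E[R_T(\pi)]\ge c\sqrt{KT\log K}.$$

Perchet and Rigollet (2013) use the threshold $2\sqrt{2\max\{1,\log(T/k)\}/k}$. When all means are equal, Lemma 5.1(c) shows that this threshold causes an elimination before time $T$ with probability at most $3/K$. Their policy is therefore cautious for $K\ge6$, and their worst-case analysis of it is tight.

## 3 Readmission and unequal allocation

An experimenter may be willing to reopen a closed arm, or to favour promising arms to a limited degree. Fix integers $m,\rho\ge1$. In each round, every active arm is now pulled at least once and at most $\rho$ times. The order and number of pulls may depend on outcomes within the round. Inactive arms are not pulled.

A *spell* of an arm is a maximal run of consecutive rounds in which it is active. Let $\Pi_{m,\rho}$ be the class of these policies under which every arm has at most $m$ spells. Arms need not be active in the first round. Hence $\Pi_{1,1}$ contains all elimination policies, as well as designs in which arms enter late.

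Extending (2.1), put
$$L=\max\Big\{1,\frac{\log K}{\rho}\Big\},\qquad \theta=\min\Big\{L^{2^{-(m+1)}},\ (T/K)^{1/(2^{m+2}-2)}\Big\}. \tag{3.1}$$
Both bounds use the grid $x_d=(T/K)\theta^{2-2^{d+1}}$, $d=0,\dots,m+1$, which runs backwards from the horizon. It satisfies $x_0=T/K$ and $x_{m+1}\ge1$. Moreover, for $0\le d\le m$,
$$\frac{Kx_d}{\sqrt{x_{d+1}}}=\theta\sqrt{KT},\qquad \frac{x_d}{x_{d+1}}=\theta^{2^{d+1}}\in[\theta^2,L]. \tag{3.2}$$

### 3.1 Tournaments

Readmitting a very poor arm is costly unless it is dropped again quickly. We therefore add a *floor* $v\in[0,1]$ to the ranking step. The floor is an estimate of a mean that we already know how to attain.

A *tournament* has a pool $P$ of arms, a floor $v$, an integer size $s\ge1$ and a depth $h\in\{0,\dots,H\}$, where $H$ is an integer with $|P|\le4^H$. Put $P_0=P$. Stages $\ell=0,\dots,h$ proceed as follows.

1. The contestants are the arms in $P_\ell$. Make $n_\ell=2^\ell s$ *sweeps*, each of which pulls every remaining contestant once.
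2. A contestant withdraws as soon as the sum of $Y-v$ over its outcomes in this stage falls below $-\sqrt{n_\ell}$.
3. If $\ell<h$, the $4^{H-\ell-1}$ remaining contestants with the largest stage averages form $P_{\ell+1}$. If fewer remain, all are kept.

The tournament ends early if nobody remains. The contestants left after stage $h$ are its *finalists*, and $\hat\mu_i$ denotes the average of finalist $i$ in that stage.

### 3.2 The tournament policy

The policy maintains a floor $v$ and an *incumbent* arm, initially $0$ and arm 1. Each tournament uses the current floor and comes with a *margin* $w\ge0$. If the finalist with the largest average has $\hat\mu_i-w>v$, it becomes the incumbent and the floor is raised to $\hat\mu_i-w$.

Let $m_0$ be the least positive integer with $2^{m_0+1}\ge\log L$. We describe the policy for $m\le m_0$. For larger $m$, use the policy for $m_0$.

**Tournament policy:** Put $H=\lceil\log_4K\rceil$ and $y_d=4^{-d}x_d$. When $y_d\ge1$, let $s_d$ be the largest power of 4 not exceeding $y_d$. The policy $\bar\pi$ starts with a *watch list* $\mathcal W$ containing all arms.

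1. *Screening, carried out only if $y_{m+1}\ge1$.* Let $h$ be the largest integer with $2^h\le\min\{\rho,\sqrt K\}$. For $r=1,4,16,\dots,s_m$, run a tournament with the current $\mathcal W$ as pool, size $r$, depth $h$ and margin
$$w_r=\sqrt{2^{-h}\log(4K)}\;s_m^{1/4}r^{-3/4}.$$
Throughout screening, every arm in $\mathcal W$ is pulled in every round. Its first outcome in the round, minus the current floor, is added to its running total. The arm leaves $\mathcal W$ when this total falls below $-\sqrt{s_m}$. This does not affect a tournament in progress.
2. *Phases.* For $d=m,m-1,\dots,1$, skipping those with $y_d<1$, run a tournament with size $s_d$, depth $H$ and margin $0$. The pool is $\mathcal W$ if $d=m$, and the set of all arms otherwise.
3. *Commitment.* Pull the incumbent until the horizon.

The active set of a round consists of the incumbent, the current contestants and, during screening, the watch list. Each active arm is pulled once, which supplies one sweep of the tournament. During screening the round continues with $2^h-1$ further sweeps, or until the tournament ends. Every tournament starts in a new round.

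### 3.3 Upper and lower bounds on regret

**Theorem 3.1.** *For all $T\ge K\ge2$ and $m,\rho\ge1$, the tournament policy belongs to $\Pi_{m,\rho}$. With $\theta$ as in (3.1),*
$$\sup\mathbb E[R_T(\bar\pi)]\le C\,\theta\sqrt{KT}.$$

**Theorem 3.2.** *For all $T\ge K\ge2$ and $m,\rho\ge1$, every $\pi\in\Pi_{m,\rho}$ satisfies*
$$\sup\mathbb E[R_T(\pi)]\ge c\,\theta\sqrt{KT}.$$

When the second term in (3.1) is the smaller, the rate is $K(T/K)^{2^m/(2^{m+1}-1)}$. Up to logarithms, this is the rate that He et al. (2024) obtain for $m$ passes with small memory. For longer horizons the first term applies, and the theorems identify how much flexibility removes the extra factor.

**Corollary 3.3.** *Let $K\to\infty$ with $T\ge K(\log K)^2$. Regret $O(\sqrt{KT})$ is attainable in $\Pi_{m,1}$ if and only if $m\ge\log_2\log\log K-O(1)$. For bounded $m$, it is attainable in $\Pi_{m,\rho}$ if and only if $\rho=\Omega(\log K)$.*

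**Remark.** Trials often randomize instead of taking turns. Suppose that an active set $S_t$ is chosen before each pull, and that $A_t\in S_t$ is drawn with conditional probabilities at most $\rho/|S_t|$. Theorem 3.2 also holds for these policies, with spells defined as maximal intervals of activity. The proof covers both models.

## 4 Conclusions

Equal sampling with irrevocable elimination raises minimax regret by a factor of order $(\log K)^{1/4}$ at long horizons. Attaining this factor requires dropping arms before they have been shown to be inferior; otherwise the factor is at least of order $\sqrt{\log K}$. Readmission and unequal allocation reduce the loss by the amounts given in (3.1). Either about $\log_2\log\log K$ spells per arm or allocation ratios of order $\log K$ remove it.

## 5 Appendix

The values of $c$ and $C$ may differ between occurrences. In the upper bounds we let the steps before commitment run to completion even if they pass time $T$. Since gaps are nonnegative, this can only increase regret.

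### 5.1 Proof of Theorem 2.1

We first record some standard deviation bounds and the properties of a tournament.

**Lemma 5.1.** *Let $Z(k)$ be the centred sum of the first $k$ terms of an i.i.d. sequence in $[0,1]$. For $\alpha,\delta,z,n>0$ and $D\ge n$, the following hold for both $Z$ and $-Z$.*

(a) $\mathbb P(\exists k: Z(k)\le-\alpha-\delta k)\le e^{-8\alpha\delta}$.

(b) $\mathbb P(\exists k\le n: Z(k)\le-z)\le e^{-2z^2/n}$.

(c) $\mathbb P\big(\exists k\le n:|Z(k)|>\sqrt{2k\log(D/k)}\big)\le3(n/D)^2$.

**Proof.** By Hoeffding's lemma, $\exp(-8\delta Z(k)-8\delta^2k)$ is a supermartingale. Ville's inequality gives (a). Taking $\alpha=z/2$ and $\delta=z/(2n)$ gives (b).

For $k\in(n'/2,n']$, the boundary in (c) is at least $\sqrt{n'\log(D/n')}$. By (b), it is crossed in this range with probability at most $2(n'/D)^2$. Sum over $n'=n,n/2,n/4,\dots$ ∎

**Lemma 5.2.** *Consider a tournament, conditionally on the past at its start. For a set $P'$ of arms, let $M(P')$ be the maximum of $v$ and the means of the arms in $P'$.*

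(i) *There are at most $2^{h+1}s$ sweeps and at most $2\cdot4^Hs$ pulls.*

(ii) *The sum of $v-\mu_{A_t}$ over the pulls of the tournament has expectation at most $4^{H+1}\sqrt s$.*

(iii) $\mathbb E[M(P)-M(P_h)]\le24/\sqrt s$.

(iv) *For $w\ge0$, let $v'$ be the maximum of $v$ and the values $\hat\mu_i-w$ of the finalists. Let $O$ be the maximum of $0$ and the values $\hat\mu_i-w-\mu_i$ of the finalists. Then*
$$\mathbb E(M(P)-v')_+\le w+\frac{25}{\sqrt s},\qquad \mathbb E[O]\le\frac{4^{H-h}e^{-2n_hw^2}}{\sqrt{n_h}}.$$

**Proof.** Part (i) follows from $|P_\ell|\le4^{H-\ell}$.

For (ii), a contestant's sum of $Y-v$ in stage $\ell$ ends at or above $-\sqrt{n_\ell}-1$. By Wald's identity, the expected sum of $v-\mu_i$ over its pulls in that stage is at most $2\sqrt{n_\ell}$. Now use $2\sum_\ell4^{H-\ell}2^{\ell/2}\le4^{H+1}$.

For (iii), condition on the past at the start of stage $\ell<h$ and write $n=n_\ell$. Give every contestant $n$ potential outcomes, with average $\bar Y_i$, whether or not it withdraws. If $M(P_\ell)=v$, nothing is lost. Otherwise let $j$ be a best arm in $P_\ell$ and put $\delta=\mu_j-v$. The loss $M(P_\ell)-M(P_{\ell+1})$ is at most $\delta$.

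If the loss exceeds $z\in(0,\delta)$, then every arm in $P_{\ell+1}$ has mean below $\mu_j-z$. Hence one of the following occurs:

- Arm $j$ withdraws. By Lemma 5.1(a), this has probability at most $e^{-8z\sqrt n}$.
- $\bar Y_j\le\mu_j-z/2$. This has probability at most $e^{-nz^2/2}$.
- At least $4^{H-\ell-1}\ge|P_\ell|/4$ contestants have $\bar Y_i>\mu_i+z/2$. By Markov's inequality, this has probability at most $4e^{-nz^2/2}$.

Integrating over $z$ bounds the expected loss by $(1/8+5\sqrt{\pi/2})/\sqrt n\le7/\sqrt n$. Summing over stages gives (iii).

For (iv), use the same notation in stage $h$. If $j$ withdraws, then $M(P_h)-v'\le\delta$. Otherwise $M(P_h)-v'\le w+|\bar Y_j-\mu_j|$. Therefore
$$\mathbb E(M(P_h)-v')_+\le\delta e^{-8\delta\sqrt{n_h}}+w+\frac1{2\sqrt{n_h}}\le w+\frac1{\sqrt s}.$$
Together with (iii), this proves the first claim. A union bound over $P_h$ gives $\mathbb E[O]\le4^{H-h}\int_0^\infty e^{-2n_h(w+z)^2}dz$, which proves the second. ∎

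**Proof of Theorem 2.1.** We have $K\le\tau\le T$. Step 1 therefore lasts between $r_0=\lceil\tau/K\rceil$ and $T$ rounds and makes at most $2\tau$ pulls.

Step 2 consists of stages $0,\dots,H-1$ of a tournament with floor $0$ and depth $H$, in which nobody withdraws. By Lemma 5.2 it makes at most $8|P|s\le16\tau$ pulls. If $*\in P$, the conditional expected gap of the arm used in Step 3 is at most
$$24\sqrt{|P|/\tau}. \tag{5.1}$$

Let $\kappa$ be the first round $k$ of Step 1 in which some active arm has $|\bar Y_i(k)-\mu_i|>g(k)/4$. Put $\kappa=\infty$ if there is none. Lemma 5.1(c) with $D=eKT$ and a union bound give
$$\mathbb P(\kappa\le n)\le\min\{1,(n/T)^2\},\qquad n>0. \tag{5.2}$$
In every round $k<\kappa$ of Step 1, arm $*$ survives and all survivors satisfy
$$\Delta_i\le g(k). \tag{5.3}$$
Let $G$ be the largest gap among the arms active in round $\kappa$, with $G=0$ if $\kappa=\infty$. All pulls from round $\kappa$ onwards contribute at most $TG$ to $R_T$.

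*The uniform bound.* The function $kg(k)$ is increasing on $[1,T]$ and exceeds one. By (5.3), $G\le2Tg(T)/\kappa$. By (5.2),
$$\mathbb E[1/\kappa]=\int_0^\infty n^{-2}\,\mathbb P(\kappa\le n)\,dn\le2/T.$$
Thus $T\mathbb E[G]\le4Tg(T)\le C\sqrt{KT}$.

Next consider the pulls of Step 1 before round $\kappa$, together with those of Step 2 when $\kappa=\infty$. There are at most $18\tau$ of them. Since $1+\log z\le2\sqrt z$, we have $g(k)\le2g(r_0)(r_0/k)^{3/4}$ for $k\le r_0$. The pulls in the first $r_0$ rounds therefore cost at most
$$K\Big(1+\sum_{k<r_0}g(k)\Big)\le C\tau g(r_0).$$
Each later one costs at most $g(r_0)$. Moreover,
$$g(r_0)^2\le32(K/\tau)\log(eK^2\theta^2)\le CKL/\tau.$$
These pulls thus cost at most $C\min\{\tau,\sqrt{K\tau L}\}$ in total. The first entry equals $\theta\sqrt{KT}$ if $\theta=(T/K)^{1/6}$, and the second does if $\theta=L^{1/4}$.

Finally, on $\{\kappa=\infty\}$, (5.1) bounds the expected cost of Step 3 by $24T\sqrt{K/\tau}=24\theta\sqrt{KT}$.

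*The gap-dependent bound.* We may assume that the best arm is unique. Put $n_i=1+128\log T/\Delta_i^2$ for $i\ne*$. Since $g(k)^2\le128\log T/k$, (5.3) shows that arm $i$ can be active in a round $k\le\kappa$ of Step 1 only if $k\le n_i$.

The rounds of Step 1 before $\kappa$ therefore cost at most $\sum_{i\ne*}\Delta_in_i$. Also $G\le\sum_{i\ne*}\Delta_i\mathbf 1\{\kappa\le n_i\}$, so (5.2) gives the same bound for $T\mathbb E[G]$.

It remains to treat Steps 2 and 3 on $\{\kappa=\infty\}$. They cost nothing if $|P|=1$. Otherwise let $r$ be the number of rounds in Step 1, and $N_i$ the number of pulls of arm $i$ in that step. Every arm in $P$ has $N_i=r$, and $N_i\le\min\{r,n_i\}$ for $i\ne*$. Hence
$$|P|r\le2\tau,\qquad \tau\le2\sum_{i\ne*}N_i\le2\sqrt r\sum_{i\ne*}\sqrt{n_i}.$$
Using (5.1), (5.3) and $T=\theta^2\tau\le C\tau\sqrt{\log T}$, the conditional expected cost is at most
$$16\tau g(r)+24T\sqrt{2/r}\le C\tau\sqrt{\frac{\log T}{r}}\le C\sum_{i\ne*}\sqrt{n_i\log T}\le C\sum_{i\ne*}\frac{\log T}{\Delta_i}.\qquad ∎$$

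### 5.2 Proof of Theorem 3.1

At $m=m_0$ we have $\theta\le e$, while $\theta\ge1$ for every $m$. It therefore suffices to treat $m\le m_0$, in which case $2^{m-1}\le L$. From (3.2), for $0\le d\le m$,
$$y_d\ge4y_{d+1},\qquad \frac{Ky_d}{\sqrt{y_{d+1}}}=2^{1-d}\theta\sqrt{KT},\qquad \frac{y_1}{y_m}\le4^{m-1}L\le L^3\le C\sqrt K. \tag{5.4}$$
If screening takes place, then $x_{m+1}>1$, so the first term in (3.1) attains the minimum. In that case $y_m=4Ly_{m+1}$ and
$$\sqrt{L/s_m}\le1/\sqrt{y_{m+1}}. \tag{5.5}$$

*Membership in $\Pi_{m,\rho}$.* No arm is pulled more than $\rho$ times in a round. Arms on the watch list have been active in every round of screening, and a new incumbent was active in the preceding round. Hence a spell can begin only in the very first round or at the start of one of the phases $m-1,\dots,1$.

*The floor is not too low.* During screening, let $Z(k)$ be the centred sum of the first $k$ outcomes that enter the running total of arm $*$. These outcomes are selected before they are observed, so Lemma 5.1 applies to them. Put
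$$\zeta=\sup_k\frac{(-Z(k)-\sqrt{s_m})_+}{k},$$
with $\zeta=0$ if there is no screening. Integrating Lemma 5.1(a) gives $\mathbb E[\zeta]\le1/(8\sqrt{s_m})$.

Suppose that $*$ leaves $\mathcal W$ after $k$ outcomes, when the floor is $v$. The floor never decreases, so $Z(k)+k(\mu_*-v)<-\sqrt{s_m}$. Consequently, at all times,
$$\mu_*\le M(\mathcal W)+\zeta. \tag{5.6}$$

We have $2^{-h}\log(4K)\le CL$. By (5.6) and Lemma 5.2(iv), the floor at the start of the screening tournament of size $r$ satisfies
$$\mathbb E(\mu_*-v)_+\le C\sqrt L\,s_m^{1/4}r^{-3/4}. \tag{5.7}$$
For $r=1$ this bound is trivial. At the end of screening the corresponding bound is $C\sqrt{L/s_m}$.

Let $v_d$ be the floor when phase $d$ is reached, and let $v_0$ be the final floor. Then
$$\mathbb E(\mu_*-v_d)_+\le C/\sqrt{y_{d+1}},\qquad d=0,\dots,m. \tag{5.8}$$
Indeed, this is trivial if $y_{d+1}<1$. Otherwise, for $d=m$ it follows from (5.5). For $d<m$ it follows from Lemma 5.2(iv) applied to phase $d+1$, together with (5.6) when $d+1=m$.

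*The floor is not too high.* Let $\xi$ be the sum of the variables $O$ over all tournaments. The mean of the incumbent is always at least $v-\xi$.

In phase $d$ we have $n_H\ge\sqrt K\,s_d$, so $\mathbb E[O]\le2K^{-1/4}y_d^{-1/2}$. In the screening tournament of size $r=4^{-u}s_m$ we have $n_hw_r^2=2^u\log(4K)$, so
$$\mathbb E[O]\le2^u(4K)^{1-2^{u+1}}s_m^{-1/2}.$$
These last terms sum to at most $C/(K\sqrt{s_m})$. By (5.4),
$$\mathbb E[\xi]\le CK^{-1/4}y_m^{-1/2}\le C/\sqrt{y_1}. \tag{5.9}$$

*Adding up.* Whenever a pull is used by a tournament or enters a running total, charge its gap, written as $(\mu_*-v)+(v-\mu_{A_t})$. A pull serving both purposes is charged twice. Every other pull is a pull of the incumbent, and we charge it $(\mu_*-v)_+$. All charges are nonnegative, and $R_T$ is at most their sum plus $T\xi$.

The screening tournament of size $r$ lasts at most $2r$ rounds, during which at most $11Kr$ charges are made. Its own terms $v-\mu_{A_t}$ have expected sum at most $16K\sqrt r$, by Lemma 5.2(ii). Each running total ends at or above $-\sqrt{s_m}-1$. By optional stopping, the terms $v-\mu_{A_t}$ from all running totals have expected sum at most $2K\sqrt{s_m}$.

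By (5.7) and (5.5), the expected charge for screening is therefore at most
$$CK\sum_{r=1,4,\dots,s_m}\big(\sqrt L\,s_m^{1/4}r^{1/4}+\sqrt r\big)+2K\sqrt{s_m}\le CK\sqrt{Ls_m}\le\frac{CKy_m}{\sqrt{y_{m+1}}}.$$

Phase $d$ makes at most $16Ks_d$ charges. By (5.8) and Lemma 5.2(ii), their expected sum is at most
$$\frac{CKs_d}{\sqrt{y_{d+1}}}+16K\sqrt{s_d}\le\frac{CKy_d}{\sqrt{y_{d+1}}}.$$

By (5.8) and (5.9), commitment and the term $T\xi$ together contribute at most $CT/\sqrt{y_1}=CKy_0/\sqrt{y_1}$. Thus (5.4) gives
$$\mathbb E[R_T(\bar\pi)]\le C\sum_{d=0}^m2^{1-d}\theta\sqrt{KT}\le C\theta\sqrt{KT}.\qquad ∎$$

### 5.3 Proofs of the lower bounds

Under $\mathbb P_0$, let all arms be Bernoulli$(1/2)$. Under $\mathbb P_i$, change arm $i$ to Bernoulli$(1/2+\delta)$. Write $S_t$ for the active set at pull $t$.

Fix a window $(a,b]$ with integers $0\le a\le b/2$ and $1\le b\le T$. Let $\varepsilon\in(0,1/4]$ and $k=\lceil\varepsilon K\rceil$. Let $\sigma$ be the first $t\in(a,b]$ at which at most $k$ arms have not been pulled in $(a,t]$, with $\sigma=b$ if there is no such time. Let $U$ be the set of arms not pulled in $(a,\sigma]$. Then $|U|\ge k$, with equality if $\sigma<b$. Define
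$$B=\{|S_t|>k\text{ for all }t\in(\sigma,b]\}.$$
On $B$, the arms in $U$ are sampled in this window only while many arms are active. The next lemma shows that a superior arm among them is likely to be missed.

**Lemma 5.3.** *Put $n=\rho(b/k+2)$. Suppose that $0<\delta\le1/4$ and*
$$\delta^2a\le\frac{\varepsilon^2K}{192},\qquad e^{4\delta^2n}\le\frac{\varepsilon^2K}{32},\qquad n\le\frac{\varepsilon^2b}{64}. \tag{5.10}$$
*If a policy in $\Pi_{m,\rho}$ has $\mathbb P_0(B)\ge\varepsilon$, then $\max_i\mathbb E_i[R_T]\ge\varepsilon^2\delta b/64$.*

**Proof.** Let $\mathcal F_t$ contain the history through time $t$ and the choice of $S_{t+1}$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal F_t$ is
$$\Lambda_i(t)=\prod_{u\le t:\,A_u=i}\big(1+2\delta(2Y_u-1)\big).$$

*Before the window.* Let $J=\{i:\Lambda_i(a)<1/2\}$. The function $\phi(z)=z-1-\log z$ is nonnegative and exceeds $1/6$ on $(0,1/2]$. Since $\mathbb E_0[\Lambda_i(a)]=1$,
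$$\sum_i\mathbb E_0[\phi(\Lambda_i(a))]=-\frac a2\log(1-4\delta^2)\le4\delta^2a.$$
Thus $\mathbb E_0|J|\le24\delta^2a\le\varepsilon k/8$, and
$$\mathbb P_0(|J|>k/2)\le\varepsilon/4. \tag{5.11}$$

*Within the window.* Let $\eta$ be the first $t\ge\sigma$ for which $t=b$ or $|S_{t+1}|\le k$. This is a stopping time, and $B=\{\eta=b\}$. Let $N_i$ count the pulls of arm $i$ in $(\sigma,\eta]$, and put $Q_i=\Lambda_i(\eta)/\Lambda_i(\sigma)$.

The interval $(\sigma,\eta]$ contains at most $b/k$ complete rounds and parts of at most two others. Hence $N_i\le n$. By optional stopping, $Q_i^2(1+4\delta^2)^{-N_i}$ has conditional mean one under $\mathbb P_0$. It follows that
$$\mathbb E_i[N_i]\le n,\qquad \mathbb E_0[Q_i^2\mid\mathcal F_\sigma]\le e^{4\delta^2n}. \tag{5.12}$$

This is the only use of the allocation constraint. In the randomized model of the Remark, each pull in $(\sigma,\eta]$ selects arm $i$ with conditional probability at most $\rho/k$. The two expectations in (5.12) are then at most $\rho b/k$ and $(1+4\delta^2\rho/k)^b$, so (5.12) holds there too.

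Only one likelihood ratio changes at each pull. Therefore $\Lambda_i$ and $\Lambda_i\Lambda_j$, for $i\ne j$, are $\mathbb P_0$-martingales. Given $\mathcal F_\sigma$, the $Q_i$ thus have mean one and are uncorrelated.

The set $V=U\setminus J$ is $\mathcal F_\sigma$-measurable. When $|J|\le k/2$ we have $|V|\ge k/2$, and Chebyshev's inequality gives
$$\mathbb P_0\Big(\sum_{i\in V}Q_i<|V|/2\ \Big|\ \mathcal F_\sigma\Big)\le\frac{4e^{4\delta^2n}}{|V|}\le\frac\varepsilon4. \tag{5.13}$$

*Change of measure.* On $B$, every $i\in V$ has $\Lambda_i(b)=\Lambda_i(a)Q_i\ge Q_i/2$. By (5.11) and (5.13), with $\mathbb P_0$-probability at least $\varepsilon/2$ the event $B$ occurs and $\sum_{i\in U}\Lambda_i(b)\ge k/8$. Hence
$$\frac1K\sum_i\mathbb P_i(B,\ i\in U)=\frac1K\mathbb E_0\Big[\mathbf 1_B\sum_{i\in U}\Lambda_i(b)\Big]\ge\frac{\varepsilon^2}{16}.$$
Arms other than $i$ receive at least $(b/2)\mathbf 1\{B,\ i\in U\}-N_i$ pulls in $(a,b]$. The average of $\mathbb E_i[R_T]$ over $i$ is therefore at least $\delta(\varepsilon^2b/32-n)\ge\varepsilon^2\delta b/64$. ∎

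We also use the classical lower bound: for $T\ge K\ge2$, every policy has expected regret at least $c\sqrt{KT}$ on some Bernoulli instance (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.3).

**Proof of Theorems 3.2 and 2.2.** Theorem 2.2 follows from the case $m=\rho=1$. If $\theta<16$, the classical bound suffices. Assume that $\theta\ge16$. Then
$$\log K=\rho L\ge L\ge16^{2^{m+1}}\ge\max\{2^{16},2^{m+4}\}. \tag{5.14}$$
Put $t_d=K\lfloor64^dx_d\rfloor$ for $d=0,\dots,m+1$. Since $x_d\ge1$, rounding loses at most a factor of two. By (3.2),
$$t_0\le T,\qquad t_{m+1}\ge K,\qquad 2\le t_d/t_{d+1}\le L.$$
For $d=0,\dots,m$, consider the window $(t_{d+1},t_d]$ with
$$\varepsilon_d=2^{-d-4},\qquad \delta_d=\varepsilon_d\sqrt{\frac{K}{192\,t_{d+1}}}\le\frac14.$$
Let $k_d,n_d,\sigma_d,U_d,B_d$ be the associated objects.

The first condition in (5.10) holds with equality. Since $t_d\ge K$,
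$$n_d\le\frac{3\rho t_d}{\varepsilon_dK},\qquad 4\delta_d^2n_d\le\frac{\varepsilon_d\rho\,t_d}{16\,t_{d+1}}\le\frac{\log K}{2}.$$
The other two conditions therefore follow from $\varepsilon_d^2\sqrt K\ge32$ and $\varepsilon_d^3K\ge192\rho$. Both hold because (5.14) gives $1/\varepsilon_d\le\log K$, $\rho\le\log K$ and $\log K\ge2^{16}$.

We claim that at least one of $B_0,\dots,B_m$ occurs. If $B_d$ fails, then $|U_d|=k_d$, and there is a time $u_d\in(\sigma_d,t_d]$ with $|S_{u_d}|\le k_d$. Every arm outside $U_d\cup S_{u_d}$ is active at some time in $(t_{d+1},\sigma_d]$ and inactive at $u_d$. One of its spells thus ends inside window $d$.

Since $\varepsilon_dK\ge1$,
$$\sum_{d=0}^m2k_d\le4K\sum_{d=0}^m\varepsilon_d<K.$$
If every $B_d$ failed, some arm would have a spell ending in each of $m+1$ disjoint windows. This is impossible in $\Pi_{m,\rho}$, and the claim follows.

As $\sum_d\varepsilon_d<1$, there is a $d$ with $\mathbb P_0(B_d)\ge\varepsilon_d$. Lemma 5.3 and (3.2) now yield
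$$\sup\mathbb E[R_T(\pi)]\ge c\,\varepsilon_d^3\,t_d\sqrt{\frac K{t_{d+1}}}\ge c\,8^{-d}\,\frac{64^dKx_d}{8^{d+1}\sqrt{x_{d+1}}}\ge c\,\theta\sqrt{KT}.\qquad ∎$$

**Proof of Theorem 2.3.** For $K<2^{18}$ the classical bound suffices. Otherwise apply Lemma 5.3 with
$$\rho=1,\qquad a=0,\qquad b=T,\qquad \varepsilon=\tfrac14,\qquad \delta^2=\frac{K\log K}{48T}.$$
Then $\delta\le1/4$, $n\le6T/K$ and $e^{4\delta^2n}\le\sqrt K$, so (5.10) holds. The active sets are nested, and hence $\{|S_T|\ge K/2\}\subseteq B$. A cautious policy therefore has $\mathbb P_0(B)\ge1/2$. The lemma gives regret at least $\delta T/1024\ge c\sqrt{KT\log K}$. ∎

**Proof of Corollary 3.3.** Since $T/K\ge L^2$ for large $K$, we have $\theta=L^{2^{-(m+1)}}$. By Theorems 3.1 and 3.2, regret $O(\sqrt{KT})$ is attainable exactly when $\log L=O(2^m)$. Both claims follow from the definition of $L$. ∎
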